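# Unknown I.I.D. Prophets in the Large-n Limit: Tight Bounds up to 0.72n Samples, 0.675 with n Samples, and Streaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler selects online one of $n$ i.i.d. values from an unknown distribution, with the help of $\beta n$ samples, and is compared with the expected maximum of the values. Correa, Dütting, Fischer, Schewior, and Ziliotto (ITCS, 2021) found the optimal guarantee as $n\to\infty$ for $\beta\le 1/(e-1)\approx0.582$, and obtained $0.648$ for $\beta=1$. Correa, Cristi, Epstein, and Soto (Math. Oper. Res., 2024) raised the latter to $0.671$.

We improve both results in the same limit. The optimal guarantee equals $\beta\ln(1+1/\beta)$ for $1/(e-1)\le\beta\le0.72$, and it is at least $0.675$ for $\beta=1$. The first range cannot be extended much, because the formula is unattainable for every $\beta\ge0.781$. Our rules use the ratios between the largest observations, and their analysis rests on a Hardy-type inequality for order statistics. We also show that, for every fixed $\beta>0$, a single-pass rule that retains $O_\beta(\varepsilon^{-1}\log\varepsilon^{-1})$ observations comes within $\varepsilon$ of the optimal asymptotic guarantee.

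## 1 Introduction

In the i.i.d. prophet problem, non-negative values $X_1,\dots,X_n$ are drawn independently from a distribution $F$ and shown to a gambler one at a time. The gambler may keep one value and must take it when it appears. A stopping rule has guarantee $\alpha$ if its expected reward is at least $\alpha\,\mathbb E[\max_iX_i]$ for every $F$. When $F$ is known, the best guarantee valid for all $n$ is about $0.745$ [8, 10, 12].

Correa, Dütting, Fischer, and Schewior [3] replaced knowledge of $F$ by access to $\lfloor\beta n\rfloor$ samples. Let $\alpha_n(\beta)$ be the supremum of the achievable guarantees, and let $\alpha(\beta)=\liminf_n\alpha_n(\beta)$. They proved that

$$\limsup_{n\to\infty}\alpha_n(\beta)\le\begin{cases}(1+\beta)/e&\text{if }\beta\le1/(e-1),\\ \beta\ln(1+1/\beta)&\text{if }\beta\ge1/(e-1).\end{cases}\tag{1}$$

Together with Ziliotto [4], they matched the first case and showed that $\alpha(1)\ge0.648$, using rules that can be run as streaming algorithms. The best bound for $\beta=1$ that we know in the literature is $0.671$, due to Correa, Cristi, Epstein, and Soto [2]. Their rule is optimal in a related model where the gambler sees only relative ranks.

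### 1.1 Our Contribution

**Unknown Distribution.** We match the second case of (1) for all $1/(e-1)\le\beta\le0.72$ (Theorem 3.1). We also prove that $\alpha(1)\ge0.675$ (Theorem 3.2).

Both results come from modifying the rule that takes the first value above all samples. That rule does well when the reward comes from a rare, very large value, but it ends empty-handed too often when several large values are comparable. Accepting the second-best or third-best observation near the end helps in the latter case, at the cost of missing some rare values. We pay for this by skipping an early record when it is close to the best sample.

This trade gains little when the largest observations are far apart. For independent draws, however, they cannot be far apart too often when outcomes are weighted by the smaller value. Lemma 3.4 makes this precise.

**Streaming Prophet Inequalities.** Correa et al. [4] asked whether streaming algorithms are weaker than algorithms with access to the whole past. When memory is measured by the data retained between arrivals, there is no asymptotic gap for any fixed $\beta>0$ (Theorem 4.1).

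**An Impossibility.** The bound (1) is strict for every $\beta\ge0.781$ (Theorem 5.1). The supremum of the sample sizes at which (1) is tight therefore lies between $0.72n$ and $0.781n$. Its exact location remains open, as does the value of $\alpha(1)$.

### 1.2 Further Related Work

**Prophet Inequalities from Samples.** Earlier lower bounds appear in [1, 11]. Rubinstein, Wang, and Weinberg [15] showed that $O_\varepsilon(n)$ samples give $0.745-\varepsilon$; see also [5]. From [2] we take the idea of opening an acceptance window for each rank near the end of the sequence, and of comparing gambler and prophet on the $k$ best observations for each $k$. In our rules the lengths of the windows depend on the observed values.

**Unknown Distribution with Prior.** Fischer and Schewior [7] study known finite mixtures of distributions, without samples. Their bucket secretary rule also passes over records that are close to an earlier value, and they bound the probability of such collisions by the Cauchy–Schwarz inequality. Their buckets are built from the known components of the mixture.

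## 2 Preliminaries

All distributions are non-negative and have finite mean. For $\beta>0$ put
$$p=\frac{\beta}{1+\beta},\qquad q=1-p,\qquad L=\ln\frac1p=\ln\Big(1+\frac1\beta\Big).$$
Let $M_i$ be the expected maximum of $i$ draws from $F$. It is non-decreasing and concave in $i$, with $M_0=0$, so
$$\min\{i/n,1\}\,M_n\le M_i\le\max\{i/n,1\}\,M_n.\tag{2}$$

**The Poisson Model.** Take a unit-rate Poisson process on $[0,1]\times(0,\infty)$. A point $(t,u)$ has *time* $t$, *position* $u$, and *value* $\varphi(u)$. The unknown function $\varphi\ge0$ is non-increasing and integrable. Points with smaller positions are *better*.

The gambler sees the times, values, and relative order of the points that have arrived. Points with $t\le p$ are samples and cannot be selected. The *rank* of an arriving point is one plus the number of better points before it.

Let $Y_j$ be the value of the $j$th best point overall. Its position has density $\pi_j(v)=e^{-v}v^{j-1}/(j-1)!$, so $\mathbb EY_j=\int\varphi\pi_j$. The prophet takes the best point after time $p$ and earns
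$$\mathrm{OPT}=\sum_{j\ge1}qp^{j-1}\,\mathbb EY_j=\sum_{k\ge1}(1-p^k)\,\mathbb E[Y_k-Y_{k+1}].\tag{3}$$

**Lemma 2.1.** *If a rule in the Poisson model earns at least $\alpha\,\mathrm{OPT}$ for every $\varphi$, then $\alpha(\beta)\ge\alpha$.*

*Proof.* Let $\Lambda=(1+\beta)(n-n^{2/3})$, and draw a Poisson process of times with rate $\Lambda$. Suppose that $N_1$ times fall in $[0,p]$ and $N_2$ in $(p,1]$. Give up if $N_1>\lfloor\beta n\rfloor$ or $N_2>n$, which has probability $o(1)$.

Otherwise, assign the times in order to the first $N_1$ samples and the first $N_2$ values, breaking ties by independent random labels. Add simulated points of value zero at positions beyond $\Lambda$. This produces the Poisson model with $\varphi(u)=F^{-1}(1-u/\Lambda)$ for $u<\Lambda$ and $\varphi(u)=0$ otherwise.

The expected reward is at least $\alpha\,\mathbb EM_{N_2}-\mathbb E[M_{N_2};\text{give up}]$. By (2), this is at least $(\alpha-o(1))M_n$, uniformly in $F$. ∎

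**Ratios.** For positions $u<v$, the *ratio* of the two points is $r=\varphi(v)/\varphi(u)\in[0,1]$, where $0/0=0$. Put $\xi(r)=1/r-1$ for $r>0$ and $\xi(0)=0$. For a function $f$ of the ratio, define
$$\langle f\rangle_v=\frac1v\int_0^vf\Big(\frac{\varphi(v)}{\varphi(u)}\Big)\,du,\qquad\text{and let}\qquad H(v)=\int_0^v(\varphi(u)-\varphi(v))\,du.$$
If the $(j+1)$st best point is at $v$, the $j$ better positions are independent and uniform on $(0,v)$. Since $v\pi_j=j\pi_{j+1}$,
$$\int\pi_jH=\mathbb E\sum_{i\le j}(Y_i-Y_{j+1})=\sum_{k\le j}k\,\mathbb E[Y_k-Y_{k+1}].\tag{4}$$
We compute expected sums over points by integrating against their intensity, that is, by the Mecke formula [13, Chapter 4].

## 3 I.I.D. Random Variables from an Unknown Distribution

**Theorem 3.1.** *If $1/(e-1)\le\beta\le0.72$, then $\lim_{n\to\infty}\alpha_n(\beta)=\beta\ln(1+1/\beta)$.*

**Theorem 3.2.** *With $n$ samples, there are stopping rules with guarantee $0.675-o(1)$ as $n\to\infty$.*

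Section 3.1 defines a class of rules and bounds their reward. Section 3.2 proves the inequality on ratios. The two theorems then follow from two choices of parameters.

### 3.1 Definition and Structural Lemma

A *ratio rule* is given by an integer $J\ge3$, functions $b,c,\delta_3,\dots,\delta_J:[0,1]\to[0,q]$, and positive constants $\kappa_3,\dots,\kappa_J$. Put
$$\bar\delta_j=\sup\delta_j,\qquad\gamma_j=\prod_{3\le i<j}(1-\bar\delta_i),\qquad K_t(r)=p\big(\min\{t,1-b(r)\}+\min\{t-p,c(r)\}\big).$$
We require two conditions.

- **(A1)** The function $b$ is non-decreasing, $c(0)=0$, $\sup b+\sup c\le q$, and $\bar\delta_3\ge\dots\ge\bar\delta_J$.
- **(A2)** For all $3\le j\le J$, all $r$, and all $t\ge1-\bar\delta_j$, we have $\kappa_j\le\gamma_jK_t(r)$.

Let $S$ be the best sample. The rule stops at the first point, arriving at a time $t>p$, that is accepted by one of the following steps.

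1. Let $r$ be the ratio of $S$ and the first point better than $S$. Skip that point if $t\le p+c(r)$, and accept it otherwise. Always accept the second point better than $S$.
2. While $S$ is still the best point, accept a point of rank $2$ if $1-t\le b(r)$, where $r$ is its ratio with $S$.
3. For a point of rank $j\in\{3,\dots,J\}$, let $r$ be its ratio with one of the $j-1$ better points, chosen uniformly at random. Let $r^*$ be the ratio of the two best points so far. Accept if all of the following hold:
   - (i) $1-t\le\delta_j(r)$;
   - (ii) for each $3\le i<j$, no point has arrived with rank $i$ after time $1-\bar\delta_i$;
   - (iii) an independent coin with success probability $\kappa_j/(\gamma_jK_t(r^*))$ succeeds.

The only values the rule consults are the $J$ largest so far. Conditions (ii) and (iii) make the probability of being able to accept independent of these values.

Put $a=q-c$, set $\kappa_j\delta_j=0$ for $j>J$, and define the following functions of $r$:
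$$P_j=\frac{p(q^j-a^j)}j,\qquad U_j=\frac{p\,b^j}{j}+\sum_{i=3}^{\min\{j,J\}}\kappa_i\binom{j-1}{i-1}\frac{\delta_i^{\,j-i+2}}{j-i+2},$$
$$R_2=p(b-c-c\xi),\qquad R_j=\kappa_j\delta_j-(j-1)P_{j-1}\xi\quad(j\ge3).$$
Informally, $P_j$ measures the later opportunities gained by skipping, and $U_j$ measures those lost by accepting. Finally, let
$$f_j=p\int_p^1\frac{(1-t)^{j-1}}t\,dt=p\sum_{i\ge j}\frac{q^i}i.$$

**Lemma 3.3.** *The expected reward of a ratio rule satisfies*
$$\mathrm{ALG}\ge\sum_{j\ge1}f_j\,\mathbb EY_j+\sum_{j\ge2}\int_0^\infty\pi_j(v)\Big(\varphi(v)\langle R_j\rangle_v+H(v)\langle P_j-U_j\rangle_v\Big)\,dv.$$

*Proof.* We start with the rule that takes the first point better than $S$, and add the other features one at a time. Write $s=1-t$. All series below converge absolutely, because $H\le\int\varphi$ and their coefficients decay geometrically.

The initial rule takes a point $(t,v)$ with $t>p$ if no earlier point is better and the best earlier point is a sample. This has probability $e^{-tv}p/t$. As $e^{-tv}=\sum_js^{j-1}\pi_j(v)$, the rule earns $\sum_jf_j\mathbb EY_j$.

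Waiting for a period $s$ for the first point with position below $v$ earns
$$V_s(v)=(1-e^{-sv})\big(\varphi(v)+H(v)/v\big).$$

*Skipping.* Suppose that $S$ is at position $v$ and the first better point is $(t,u)$. This configuration has intensity $pe^{-tv}$. Skipping thus changes the reward by
$$\int_0^\infty\!\!\int_0^v\!\!\int_{a(r)}^qpe^{-tv}\big(V_s(v)-\varphi(u)\big)\,ds\,du\,dv.\tag{5}$$

*Rank two.* Let $z_1,\dots,z_l$ be all points that meet the condition of Step 2, in order of arrival. If $l\ge1$, then by (A1) Step 1 alone takes the first point better than $S$. Call this point $z_{l+1}$, and give it value zero if it does not exist.

Since $b$ is non-decreasing, $z_{i+1}$ is the first point after $z_i$ that is better than $z_i$. Adding Step 2 changes the reward by the telescoping sum $\sum_{i\le l}(\text{value}(z_i)-\text{value}(z_{i+1}))$.

A point $(t,v)$ whose only better predecessor is a sample at $u$ again has intensity $pe^{-tv}$. The expected change is therefore
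$$\int_0^\infty\!\!\int_0^v\!\!\int_0^{b(r)}pe^{-tv}\big(\varphi(v)-V_s(v)\big)\,ds\,du\,dv.\tag{6}$$

Positions with $\varphi(v)=0$ do not contribute to (5), since $c(0)=0$. For the others, write $\varphi(u)=\varphi(v)+\varphi(v)\xi(r)$. Now use
$$ve^{-tv}(\varphi(v)-V_s(v))=\pi_2\varphi-H\sum_{j\ge2}s^{j-1}\pi_j,\qquad ve^{-tv}=\sum_{j\ge2}(j-1)s^{j-2}\pi_j.$$
After integration over $s$, the sum of (5) and (6) gives exactly the terms of the second sum in the lemma that contain no $\kappa_i$.

*Reaching time $t$.* Condition on the positions of the points before time $t$. Their times are independent and uniform on $[0,t]$. Let $T_1,T_2$ be the times of the best two, and let $r^*$ be their ratio. By (A1), and up to null events, Steps 1 and 2 have accepted nothing exactly when
$$\big(T_1\le p\text{ and }T_2<1-b(r^*)\big)\quad\text{or}\quad T_2\le p<T_1\le p+c(r^*).$$
This has probability $K_t(r^*)/t^2$.

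Run time backwards from $t$. At time $t'$, each remaining point disappears at rate $1/t'$. Hence the arrival times with ranks $1,2,\dots$ form independent Poisson processes of intensity $dt'/t'$; this is the classical independence of relative ranks [14]. The first two processes determine $(T_1,T_2)$.

For $t\ge1-\bar\delta_j$, condition (ii) is therefore independent of the displayed event and has probability $\gamma_j/t^{j-3}$. It also ensures that Step 3 has accepted no point of rank below $j$. So the probability that the rule restricted to ranks below $j$ has not stopped, and that (ii) and (iii) hold, is exactly $\kappa_j/t^{j-1}$.

*Rank $j\ge3$.* Let $z_1,\dots,z_l$ be the points of rank $j$ that satisfy (i)–(iii) before the restricted rule stops. Let $z_{l+1}$ be the choice of that rule. The change in reward from adding rank $j$ telescopes as before. The points $z_1,\dots,z_l$ have intensity
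$$e^{-tv}\frac{(tv)^{j-1}}{(j-1)!}\cdot\frac{\kappa_j}{t^{j-1}}\,\langle\mathbf 1_{s\le\delta_j}\rangle_v=\kappa_j\pi_j(v)e^{sv}\langle\mathbf 1_{s\le\delta_j}\rangle_v.$$

If $z_{i+1}$ exists, it has rank at most $j$ and is thus better than $z_i=(t,v)$. Bound its excess over $\varphi(v)$ by the total excess of all later points. Its conditional expected value is then at most $(1-e^{-sv})\varphi(v)+sH(v)$. The expected change is at least
$$\kappa_j\int_0^\infty\pi_j(v)\Big\langle\varphi(v)\delta_j-H(v)\int_0^{\delta_j}se^{sv}\,ds\Big\rangle_v\,dv.$$
Expanding $e^{sv}$ and using $\pi_jv^i/i!=\binom{j+i-1}{j-1}\pi_{j+i}$ gives the remaining terms. ∎

### 3.2 A Hardy-Type Inequality

**Lemma 3.4.** *Let $m>0$, $\mu>0$ and $0\le\chi<1$ satisfy $(1+2m-\chi)(\mu-\chi)\ge(m\mu+\chi)^2$. Put*
$$\omega(v)=\langle r^m\rangle_v,\qquad h(\omega)=\omega^2+\mu(1-\omega)^2-\chi.$$
*Let $\theta_2,\theta_3,\dots$ have finitely many non-zero terms, and suppose that $\eta_j=\frac12\big((j-1)\theta_{j-1}-(j-2)\theta_j\big)\ge0$ for all $j\ge3$. Then*
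$$\sum_{j\ge2}\theta_j\int\pi_j\varphi\,(\omega-\chi)\ \ge\ \sum_{j\ge3}\eta_j\int\pi_j\varphi\,h(\omega).$$

*Proof.* First let $\varphi$ be positive and smooth on $[0,\infty)$. Put
$$W=v\omega=\varphi(v)^m\int_0^v\varphi^{-m},\qquad D=v-W,\qquad\ell=-\varphi'/\varphi\ge0.$$
Then $W'=1-m\ell W$ and $D'=m\ell W$. Since $v^2h(\omega)=W^2+\mu D^2-\chi v^2$, differentiation gives
$$\big(\varphi v^2h(\omega)\big)'=2\varphi v(\omega-\chi)-\ell\varphi\Big[(1+2m-\chi)W^2-2(m\mu+\chi)WD+(\mu-\chi)D^2\Big].$$
The quadratic form in brackets is non-negative by assumption. Hence
$$\int_0^vu\,\varphi(u)(\omega(u)-\chi)\,du\ge\frac{v^2}2\varphi(v)h(\omega(v)).\tag{7}$$

A general $\varphi$ is a limit of positive, smooth, non-increasing functions, almost everywhere and in $L^1$ on bounded intervals. The corresponding functions $\omega$ lie in $[0,1]$ and converge at almost every $v$ with $\varphi(v)>0$. So (7) holds for almost every $v$.

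Let $g(v)=\sum_j\theta_j\pi_j(v)/v$. Then $-v^2g'(v)/2=\sum_j\eta_j\pi_j(v)\ge0$ and $g(\infty)=0$. Multiply (7) by $-g'(v)$ and integrate over $v$. ∎

We use the lemma with $(m,\mu,\chi)=(1,1.3,0.32)$ and with $(m,\mu,\chi)=(2,1,0.1)$. Its hypothesis reads $2.6264\ge2.6244$ in the first case and $4.41\ge4.41$ in the second.

### 3.3 Proof of Theorem 3.1

By (1) and Lemma 2.1, it suffices to show that $\mathrm{ALG}\ge\beta L\cdot\mathrm{OPT}$. Here $1/e\le p\le18/43$. Take $J=3$ and
$$b(r)=0.36r,\qquad c(r)=q-\sqrt{q^2-b(r)^2},\qquad\delta_3(r)=r/5,\qquad\kappa_3=3p/4.$$
The function $c$ is chosen so that $P_2=U_2$.

The value $c(1)$ decreases in $q$ and lies in $[0.11,1/8]$ on our range. The function $b-c$ increases in $r$, because $b\le q/\sqrt2$. Hence $b-c\le1/4$, and (A1) and (A2) hold. Since $c$ is convex in $r^2$, we have $c(r)\le r^2/8$, and so $R_2\ge0.235\,pr$.

**Comparing $U_j$ with $P_j$.** For $j\ge2$ let
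$$u_j=\frac{jU_j(1)}p=0.36^j+\frac38\,j(j-2)\,5^{1-j},\qquad\lambda_j=\frac{U_j(1)}{P_j(1)}.$$
The midpoint of $[a(1),q]$ is at least $q-1/16\ge8q/9$. Jensen's inequality for the measure $s\,ds$ on this interval gives
$$P_j(1)=p\int_{a(1)}^qs^{j-1}\,ds\ge p\,\frac{0.36^2}2\Big(\frac{8q}9\Big)^{j-2}.\tag{8}$$

In particular, $3P_3(1)/p>0.1>u_3$. For $j\ge3$ we have $u_{j+1}\le\frac8{15}u_j\le qu_j$, whereas $(j+1)P_{j+1}\ge q\,jP_j$. Thus $\lambda_j\le1$ for all $j\ge2$.

The function $P_j$ is concave in $r^2$, vanishes at zero, and has initial slope $p\,0.36^2q^{j-2}/2$. Also $U_j(r)\le U_j(1)r^2$. Together with (8), this yields
$$U_j(r)\le\lambda_jP_j(r)\le(9/8)^{j-2}U_j(1)\,r^2.\tag{9}$$

**Bounding the Cost of Skipping.** Fix $v$. As $u$ increases, $\varphi(u)-\varphi(v)$ is non-increasing and $P_j(r)$ is non-decreasing. Chebyshev's integral inequality gives $H\langle P_j\rangle_v\ge v\varphi\langle\xi P_j\rangle_v$. Therefore
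$$\pi_jH\langle P_j-U_j\rangle_v\ge(1-\lambda_j)\,\pi_{j+1}\varphi\,\langle jP_j\xi\rangle_v.$$
This cancels a fraction $1-\lambda_j$ of the negative term in $R_{j+1}$. By (9), what remains of that term is
$$j\lambda_jP_j\xi\le p\,(9/8)^{j-2}u_j\,r(1-r).$$

For $j=2$, use $\langle r(1-r)\rangle_v\le\omega(1-\omega)$, where $\omega=\langle r\rangle_v$. For $j\ge3$, use $r(1-r)\le1/4$, $Y_{j+1}\le Y_3$, and
$$\frac14\sum_{j\ge3}(9/8)^{j-2}u_j=\frac14\Big(0.1296\cdot\frac{0.405}{0.595}+0.075\cdot\frac{0.225\cdot2.775}{0.775^3}\Big)<0.048.$$
Lemma 3.3 now gives
$$\frac1p\Big(\mathrm{ALG}-\sum_jf_j\mathbb EY_j\Big)\ge0.235\int\pi_2\varphi\,\omega+\int\pi_3\varphi\,\big(0.15\omega-0.1296\,\omega(1-\omega)-0.048\big).$$

Apply Lemma 3.4 with $(m,\mu,\chi)=(1,1.3,0.32)$, with $\theta_2=0.235$, and with all other $\theta_j$ zero. Then $\eta_3=0.235$, and
$$0.235\,h(\omega)+0.15\omega-0.1296\,\omega(1-\omega)=0.6701\omega^2-0.5906\omega+0.2303\ge0.1.$$
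We conclude that
$$\mathrm{ALG}\ge\sum_jf_j\mathbb EY_j+p\,\big(0.0752\,\mathbb EY_2+0.052\,\mathbb EY_3\big).\tag{10}$$

**Comparing with the Prophet.** By (3),
$$\beta L\cdot\mathrm{OPT}=\sum_j(f_j+pd_j)\,\mathbb EY_j,\qquad\text{where }d_j=Lp^{j-1}-f_j/p.$$
We have $d_1=0$. For $j\ge2$, the derivative of $d_j$ in $p$ is $p^{j-2}((j-1)L-1)+q^{j-1}/p$, which is positive because $q>p$. It thus suffices to bound $d_j$ at $p=18/43$. There,
$$d_2<0.0752,\qquad d_3<0.0322,\qquad d_4<0.0090,\qquad d_5<0.0004,\qquad d_6<0.$$
For $j\ge6$ we have $f_{j+1}/f_j\ge qj/(j+1)>p$, so all later $d_j$ are negative too. Hence $\sum_jd_j\mathbb EY_j\le0.0752\,\mathbb EY_2+0.0416\,\mathbb EY_3$, and (10) completes the proof. ∎

### 3.4 Proof of Theorem 3.2

Now $p=q=1/2$. Take $J=7$, $(\kappa_3,\dots,\kappa_7)=(0.378,\,0.318,\,0.284,\,0.260,\,0.243)$, and the following step functions.

| $r\in$ | $c$ | $b$ | $\delta_3$ | $\delta_4$ | $\delta_5$ | $\delta_6$ | $\delta_7$ |
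|---|---|---|---|---|---|---|---|
| $[0,3/8)$ | 0 | .167 | .051 | .037 | .030 | .027 | .029 |
| $[3/8,1/2)$ | .014 | .204 | .083 | .064 | .050 | .041 | .037 |
| $[1/2,7/10)$ | .045 | .266 | .122 | .094 | .071 | .054 | .044 |
| $[7/10,1]$ | .105 | .349 | .158 | .105 | .082 | .062 | .050 |

Condition (A1) is immediate. Condition (A2) holds because $K_t(r)\ge0.378$ for $t\ge0.842$, and $\kappa_j\le0.378\gamma_j$. The entries of the next three tables are in units of $10^{-6}$.

**The Terms $P_j-U_j$.** Substitution gives the following values of $U_j-P_j$, rounded up.

| $r\in$ | $j=2$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $[0,3/8)$ | 6973 | 1268 | 366 | 167 | 112 | 114 | 15 |
| $[3/8,1/2)$ | 6953 | 1016 | 245 | 115 | 97 | 111 | −16 |
| $[1/2,7/10)$ | 6946 | 816 | 263 | 152 | 98 | 94 | −62 |
| $[7/10,1]$ | 6957 | 1242 | 329 | 154 | 97 | 101 | −89 |

Define $\sigma_2,\dots,\sigma_8$ by the first row, and set $j\sigma_j=2^{8-j}\cdot8\sigma_8$ for $j>8$.

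When $j\ge8$ increases by one, $jP_j$ is multiplied by at least $1/2$. The first term of $jU_j$ is multiplied by $b<1/2$. Its term with index $i$ is multiplied by at most
$$\frac{(j+1)\bar\delta_i}{j-i+1}\le\frac{9\bar\delta_i}{9-i}<\frac12.$$
Consequently,
$$P_j-U_j\ge-\sigma_j\qquad\text{for all }j\ge2.\tag{11}$$

**The Terms $R_j$.** For $2\le j\le7$ we claim that $R_j(r)\ge A_j+B_jr^2$, with $A_j$ and $B_j$ as in the next table. On the first interval, $R_j$ is constant. On each of the others, $R_j-B_jr^2$ is concave. It therefore suffices to check the four points listed. The entries are the smaller of the one-sided values of $R_j$, rounded down.

| $j$ | $r=3/8$ | $1/2$ | $7/10$ | $1$ | $A_j$ | $B_j$ | $\theta_j$ | $\eta_j$ | $\nu_j$ |
|---|---|---|---|---|---|---|---|---|---|
| 2 | 83333 | 88000 | 99500 | 122000 | 76750 | 45000 | 45000 | – | 81250 |
| 3 | 19278 | 24472 | 36907 | 59724 | 12500 | 47000 | 22000 | 34000 | 38502 |
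| 4 | 11766 | 14490 | 19810 | 33390 | 8500 | 23000 | 7000 | 26000 | 26369 |
| 5 | 8520 | 10343 | 15111 | 23288 | 6200 | 16000 | 3000 | 9500 | 14576 |
| 6 | 7020 | 8165 | 11484 | 16120 | 5600 | 10000 | 1000 | 5500 | 10559 |
| 7 | 6951 | 7315 | 9245 | 12150 | 6300 | 4000 | 0 | 3000 | 8833 |

Apply Lemma 3.4 with $(m,\mu,\chi)=(2,1,0.1)$ and the listed $\theta_j$. Here $\omega=\langle r^2\rangle_v$ and $h(\omega)=2(\omega-\frac12)^2+0.4$. The coefficient of $\pi_2\varphi$ becomes $A_2+0.1\theta_2=\nu_2$. For $3\le j\le7$, the coefficient of $\pi_j\varphi$ becomes
$$A_j+0.1\theta_j+(B_j-\theta_j)\omega+\eta_jh(\omega)\ \ge\ A_j+0.1\theta_j+0.4\eta_j+\frac{B_j-\theta_j}2-\frac{(B_j-\theta_j)^2}{8\eta_j}\ \ge\ \nu_j.$$

For $i\ge7$ we have
$$-R_{i+1}=i\,2^{-i}\cdot\frac{(1-(2a)^i)\,\xi}{2i}.$$
The last factor is non-increasing in $i$. At $i=7$, it is at most $0$, $0.022$, $0.035$ and $0.025$ on the four intervals. We therefore set $\nu_{i+1}=-0.035\,i\,2^{-i}$ for $i\ge7$, so that $\sum_{j\ge8}\nu_j=-0.004375$. Altogether,
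$$\sum_{j\ge2}\int\pi_j\varphi\,\langle R_j\rangle_v\ge\sum_{j\ge2}\nu_j\,\mathbb EY_j.\tag{12}$$

**Comparing with the Prophet.** Lemma 3.3, together with (4), (11) and (12), gives $\mathrm{ALG}\ge\sum_kC_k\,\mathbb E[Y_k-Y_{k+1}]$, where
$$C_k=\sum_{j\le k}f_j+\sum_{2\le j\le k}\nu_j-k\sum_{j\ge\max\{k,2\}}\sigma_j.$$
Using $\sum_{j\ge8}\sigma_j\le2\sigma_8$ and $\sum_{j\ge8}j\sigma_j=16\sigma_8$, we obtain the following bounds.

| $k$ | $\sum f_j\ge$ | $\sum\nu_j\ge$ | $k\sum\sigma_j\le$ | $C_k\ge$ | $0.675(1-2^{-k})\le$ |
|---|---|---|---|---|---|
| 1 | 346573 | 0 | 9030 | 337543 | 337500 |
| 2 | 443147 | 81250 | 18060 | 506337 | 506250 |
| 3 | 477220 | 119752 | 6171 | 590801 | 590625 |
| 4 | 490461 | 146121 | 3156 | 633426 | 632813 |
| 5 | 495888 | 160697 | 2115 | 654470 | 653907 |
| 6 | 498191 | 171256 | 1536 | 667911 | 664454 |
| 7 | 499192 | 180089 | 1008 | 678273 | 669727 |
| $\ge8$ | 499634 | 175714 | 240 | 675108 | 675000 |

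Thus $C_k\ge0.675(1-2^{-k})$ for every $k$. By (3), $\mathrm{ALG}\ge0.675\cdot\mathrm{OPT}$, and Lemma 2.1 completes the proof. ∎

## 4 Streaming Prophet Inequalities

A streaming rule reads the samples and then the values in a single pass. We count the data that it retains between arrivals. We place no restriction on the computation of a decision from these data.

**Theorem 4.1.** *Fix $\beta>0$ and $\varepsilon\in(0,1/2)$. For all sufficiently large $n$, there is a streaming rule with $\lfloor\beta n\rfloor$ samples and guarantee $\alpha(\beta)-\varepsilon$. It retains $O_\beta(\varepsilon^{-1}\log\varepsilon^{-1})$ observations and $O_{\beta,\varepsilon}(\log n)$ further bits.*

*Proof.* Break ties by independent random labels of $O(\log n)$ bits. The labels are distinct with probability $1-o(1)$, independently of the values, so collisions cost only $o(M_n)$.

For small $\zeta>0$, let
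$$n'=\lfloor(1-\zeta)n\rfloor,\qquad k'=\lfloor\beta n'\rfloor,\qquad m=\lfloor\beta n\rfloor-k'=(\zeta\beta+o(1))n.$$
Store the best of the first $m$ samples, and call it $T$. Replace each of the remaining $k'$ samples and the first $n'$ values by zero unless it beats $T$.

Given $T$, these censored observations are i.i.d. Run on them a rule for $n'$ values and $k'$ samples with guarantee $\alpha(\beta)-\zeta$. Its entire history is determined by the current index and the list of non-zero entries with their indices. Store this list, and give up if its length would exceed $K$.

Let $Z$ be the maximum of the $N=m+k'+n'$ observations used. It is independent of their relative order, and $\mathbb EZ\le(1+\beta)M_n$ by (2). There are three losses.

- Shortening the sequence costs $M_n-M_{n'}\le(\zeta+o(1))M_n$.
- Censoring changes the prophet's reward only if $T$ beats all $n'$ values. This costs at most $\frac m{m+n'}\mathbb EZ=O_\beta(\zeta)M_n$.
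- The list overflows only if none of the $K+1$ best observations is among the first $m$. This costs at most $e^{-Km/N}\mathbb EZ$, which is $O_\beta(\zeta)M_n$ for some $K=O_\beta(\zeta^{-1}\log\zeta^{-1})$.

Take $\zeta$ to be a sufficiently small multiple of $\varepsilon$, depending on $\beta$. ∎

In particular, the guarantee $0.745-\varepsilon$ of [15] with $O_\varepsilon(n)$ samples is available, for large $n$, to rules that retain $O_\varepsilon(1)$ observations.

## 5 An Impossibility for Larger Samples

**Theorem 5.1.** *If $\ln(1+1/\beta)<\sqrt e/2$, and in particular if $\beta\ge0.781$, then*
$$\limsup_{n\to\infty}\alpha_n(\beta)<\beta\ln(1+1/\beta).$$

The proof first shows that a rule attaining (1) must accept exactly the records when all observations are far apart. It then examines what the rule can do with two comparable observations. We use two classical devices: uniform variables with a random endpoint, from the game of Googol [6], and a rare, very large value, as in [10].

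*Proof.* Suppose that, along a sequence of $n$, there are rules with guarantee $\beta L-o(1)$. Number the observations $1,\dots,N$, with the samples first. Fix a finite set $\mathcal Z\subset(0,1]$ of *marks*, to be specified at the end.

Given $\vartheta>0$, an *ordinary* observation is $e^{\vartheta U}$, where $U$ is uniform on $[0,1]$. A *special* observation with mark $z$ is $ze^\vartheta$. Draw $\ln\vartheta$ uniformly from $[\ln\Theta,2\ln\Theta]$, and let $\Theta\to\infty$ with $n$ fixed.

**Indistinguishability.** Compare two sequences of length $i$. In the first, the observation in place $l$ is special and the others are ordinary. In the second, all are ordinary, conditioned on the $l$th being the largest.

Their total variation distance tends to zero. Indeed, up to total variation $o(1)$, both can be generated as follows: the logarithm $x$ of the $l$th observation has the law of $\vartheta$, and the other logarithms are independent and uniform on $[0,x]$.

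Along a subsequence of $\Theta$, define the following limits of probabilities. Observations not mentioned are ordinary.

- $G_i$ is the probability of not stopping in the first $i$ places.
- $A_i$ is the probability of stopping at $i$, when observation $i$ is special.
- $G_i(z,z')$ is the probability of not stopping in the first $i$ places, when two uniformly chosen places among them have marks $z,z'$.
- $A_i(z,z')$ is the probability of stopping at $i$, when place $i$ has mark $z$ and a uniformly chosen earlier place has mark $z'$.

By indistinguishability, $A_i$ does not depend on the mark, and $G_i\le G_{i-1}-A_i/i$. For the same reason, one special observation in a uniformly chosen place does not change $G_i$. Thus $A_i$ and $A_i(z,z')$ are at most $G_{i-1}$. Conditioning on whether place $i$ is special gives
$$i(i-1)G_i(z,z')\le(i-1)(i-2)G_{i-1}(z,z')+(i-1)\big(2G_{i-1}-A_i(z,z')-A_i(z',z)\big).$$

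Regard these sequences as step functions of $t=i/N$. Take weak-* limits in $L^\infty[p,1]$ along a subsequence of $n$. Almost everywhere,
$$A(t)\le G(t)\le1-\int_p^t\frac{A(s)}s\,ds,\qquad A(t;z,z')\le G(t),\tag{13}$$
$$t^2G(t;z,z')\le p^2+\int_p^ts\big(2G(s)-A(s;z,z')-A(s;z',z)\big)\,ds.\tag{14}$$

**The Reward Constraint.** Let each observation independently be special with probability $\epsilon/N$, with a mark drawn from a distribution $\rho$ on $\mathcal Z$. For each $\vartheta$ this is an i.i.d. instance. Apply the guarantee, divide by $e^\vartheta$, average over $\vartheta$, and take both limits.

Ordinary observations contribute at most $N/\Theta$, which vanishes in the first limit. Three or more special observations occur with probability $O(\epsilon^3)$. For independent $z,z'\sim\rho$, we obtain
$$\epsilon\,\mathbb Ez\int_p^1(1-\epsilon t)A(t)\,dt+\epsilon^2\,\mathbb E\Big[z\int_p^1tA(t;z,z')\,dt\Big]\ge pL\Big(\epsilon\,\mathbb Ez-\frac{\epsilon^2q}2\,\mathbb E\min\{z,z'\}\Big)-O(\epsilon^3).\tag{15}$$

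The first-order terms give $\int A\ge pL$. Since $L<1$, the weight $1+\ln t$ is positive on $[p,1]$. By (13),
$$\int_p^1A=\int_p^1(1+\ln t)\Big(A(t)+\int_p^t\frac{A(s)}s\,ds\Big)dt\le\int_p^1(1+\ln t)\,dt=pL.$$
So the first two inequalities in (13) are equalities almost everywhere, and $A(t)=G(t)=p/t$.

Put $B(z,z')=\frac1{pq}\int_p^1tA(t;z,z')\,dt\in[0,1]$. The second-order terms of (15) give
$$\mathbb E\Big[z\big(B(z,z')-1\big)+\frac L2\min\{z,z'\}\Big]\ge0.\tag{16}$$

**The Survival Constraint.** Mix into a bounded distribution the value $y^2$ with probability $1/y$, and let $y\to\infty$. This shows that a rule with guarantee $\alpha$ must, on that distribution, inspect at least $\alpha n$ of the $n$ values in expectation.

Apply this to the instances above. The constant terms cancel because $\int G=pL$, and there is no term of order $\epsilon$. The terms of order $\epsilon^2$ give
$$\mathbb E\int_p^1\big(t^2G(t;z,z')-pt\big)\,dt\ge0.$$
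By (14), the integral is at most
$$\frac{pq^2}2-\int_p^1(1-s)\,s\big(A(s;z,z')+A(s;z',z)\big)\,ds.$$

The function $sA(s;z,z')$ is bounded by $p$ and has integral $pqB(z,z')$. Its integral against $1-s$ is smallest when its mass lies as late as possible, and is thus at least $pq^2B(z,z')^2/2$. By symmetry of $z$ and $z'$,
$$\mathbb E\big[\tfrac12-B(z,z')^2\big]\ge0.\tag{17}$$

**The Contradiction.** Write $x=\ln(z/z')$. Use (16) with $\rho(z)\propto z^{-1/2}$, and (17) with $\rho$ uniform. At least half of the ordered pairs have $x\ge0$, so
$$\sum_{z,z'}\Big[e^{x/2}(B-1)+\frac L2e^{-|x|/2}\Big]\ge0,\qquad\sum_{z,z'}\big[\mathbf 1_{x\ge0}-B^2\big]\ge0.$$
Add $\sqrt e/2$ times the second inequality to the first, and maximize each summand over $B\in[0,1]$. The maximizer is $\min\{1,e^{(x-1)/2}\}$. This gives $\sum_{z,z'}\psi(x)\ge0$, where
$$\psi(x)=\frac L2e^{-|x|/2}+\mathbf 1_{x<1}\Big(\frac12e^{x-1/2}-e^{x/2}+\frac{\sqrt e}2\mathbf 1_{x\ge0}\Big).$$

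The function $\psi$ is piecewise continuous with exponential tails, and $\int_{\mathbb R}\psi=2L-\sqrt e<0$. Take $\mathcal Z=\{e^{-iw}:1\le i\le I\}$. As $I\to\infty$ and then $w\to0$, the normalized sum $\frac wI\sum_{z,z'}\psi(x)$ tends to $\int\psi$. Some choice of $\mathcal Z$, depending only on $\beta$, therefore makes the sum negative. This is a contradiction. ∎

The same conclusion is immediate from the known-distribution bound [9, 10, 12] only when $\beta\ln(1+1/\beta)$ exceeds that bound of about $0.745$, which requires $\beta>1.3$.
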